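# Multi-Agent Lipschitz Bandits That Never Collide: The Exact Regret Exponent for Large Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ players who learn a Lipschitz reward on the $d$-dimensional torus, collide when they come within a small distance $\rho$, and compete with the best $\rho$-separated placement. Existing protocols reach the single-player regret exponent $(d+1)/(d+2)$ by signalling through collisions. We ask what is possible for players who share random bits but must never collide. We determine the minimax exponent for every $N\ge2$ when $d=1$, and its large-team limit in every dimension. It always exceeds the single-player exponent: it is $3/4$ for $d=1$ and $922111/1206356$ for $d=2$. These values come from a linear recursion describing a hierarchy of agreements, each of which makes the next one cheaper. Our protocol builds this hierarchy, and our lower bound shows that every good policy must build it too.

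## 1 INTRODUCTION

Drones that survey an unknown field must keep their distance from one another. Chakraborty et al. (2026) model this as a Lipschitz bandit in which players within distance $\rho$ collide. Their protocol confines the players to fixed, well-separated balls and competes with the best choice of balls. Rege et al. (2026) compete with the best $\rho$-separated placement and attain regret $\tilde O(T^{(d+1)/(d+2)})$. Both protocols rely on collisions: the first to seat the players, the second also to transmit data.

A drone cannot afford to collide in order to send a bit. With finitely many arms it does not have to, because public randomness gives regret $\tilde O(\sqrt T)$ with no collisions at all (Bubeck et al., 2021). We ask whether avoiding collisions is also free under a distance threshold.

It is not. Passing from one good placement to another can require several players to move together, and they must decide to do so from different samples. For large teams the optimal exponent is $\gamma_d=b_d/(b_d+1)$, given below with $D=d+2$.

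| $d$ | $b_d$ | $\gamma_d$ | single-player exponent |
|---|---|---|---|
| 1 | $3$ | $3/4$ | $0.6667$ |
| 2 | $922111/284245$ | $922111/1206356\approx0.7644$ | $0.7500$ |
| 3 | $1699/405$ | $1699/2104\approx0.8075$ | $0.8000$ |
| 4 | $3743/725$ | $3743/4468\approx0.8377$ | $0.8333$ |
| $\ge5$ | $d+1+\frac{D}{D^2+1}$ | $1-\frac{D^2+1}{D^3+2D}$ | $1-\frac1D$ |

We make three contributions. First, we show how to execute any reward-dependent instruction without collisions, even when the players disagree about it. Second, we give a protocol with regret $T^{\gamma_d+o(1)}$ for every team size (Theorem 9.1). Third, we prove that this exponent is optimal for every $N\ge2$ when $d=1$, and as $N\to\infty$ when $d\ge2$ (Theorem 10.1). The lower bounds also hold on the cube. Appendix A discusses related work, and Appendices B–F contain the proofs.

## 2 PRELIMINARIES

Two familiar calculations guide the construction.

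### 2.1 Lipschitz Bandits

A peak of height $\epsilon$ can hide in about $\epsilon^{-d}$ places, and testing one place takes about $\epsilon^{-2}$ samples. Finding the peak therefore takes about $\epsilon^{-d-2}$ rounds (Kleinberg, 2004; Kleinberg et al., 2019).

### 2.2 Agreement by Randomized Rounding

Players can agree on a mean to accuracy $\tau$ by rounding their estimates to a randomly shifted grid of step $\tau$ (Impagliazzo et al., 2022). With probability about $p$, the mean lies within $p\tau$ of a rounding boundary, and resolving it takes about $(p\tau)^{-2}$ samples. Disagreement probability $\tau$ thus takes about $\tau^{-3}$ samples on average, and occasionally $\tau^{-4}$.

## 3 PROBLEM SETUP AND BENCHMARKS

### 3.1 Actions, Rewards, and Collisions

The action space is $\mathcal X=[0,1]^d$ with periodic boundary and Euclidean distance. The unknown mean $\mu:\mathcal X\to[0,1]$ is 1-Lipschitz. There are $N\ge2$ labelled players, and throughout
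$$0<\rho\le 1/(100N).$$
The players know $d,N,\rho,T$ and have public and private randomness.

In each round, each player chooses a point. A player within distance $\rho$ of another receives zero and observes only the collision. Otherwise she privately observes an independent reward in $[0,1]$ whose mean is $\mu$ at her point. She observes nothing else.

### 3.2 Performance Benchmark and Objective

A configuration $x\in\mathcal X^N$ is *valid* if its pairwise distances exceed $\rho$. Write $\mu(x)=\sum_j\mu(x_j)$, and let $\mathrm{OPT}$ be its supremum over valid configurations. The regret is $T\cdot\mathrm{OPT}$ minus the expected total reward. Every valid partial configuration extends to a full one, so the regret of a round lies in $[0,N]$.

A policy is *safe* if, on every instance, the probability that any collision occurs is at most $1/T$. Let $\mathcal R_T$ be the minimax regret over safe policies. We fix $d,N,\rho$ and let $T\to\infty$. Constants $c,C$ may depend on all fixed parameters.

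## 4 OUR APPROACH: A LADDER OF HOSTS

This paragraph and the next are motivation. Suppose that the regret budget for accuracy $\epsilon$ is $R=\epsilon^{-b}$, so that $T=\epsilon^{-b-1}$. Each of the $\epsilon^{-d-2}$ exploration rounds may then lose $\tau_0=R\epsilon^{d+2}$. For each promising block of side $\ell_0=\tau_0$, the team must agree on a *host*: a $\tau_0$-optimal configuration with one player in that block.

These agreements need samples. A sample costs only $\ell_1$ if it is taken by stepping away from the host of a larger block of side $\ell_1$. Those hosts must be agreed upon in turn. By Section 2.2, paying for the samples and keeping the hosts available require
$$\ell_i^{-d}\,\tau_i^{-3}\,\ell_{i+1}\le R,\qquad \ell_{i+1}^{-d}\,\tau_i^{-4}\,\tau_{i+1}\le R .$$
Level $i$ lasts $R/\tau_i$ rounds, so we also need $\tau_i\ge\epsilon$.

Writing $\ell_i=\epsilon^{\lambda_i}$ and $\tau_i=\epsilon^{\alpha_i}$ leads to the recursion
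$$\lambda_0=\alpha_0=d+2-b,\qquad \lambda_{i+1}=d\lambda_i+3\alpha_i-b,\qquad \alpha_{i+1}=4\alpha_i+d\lambda_{i+1}-b. \tag{1}$$

**Lemma 4.1 (The Critical Ladder).** *For $d\ge2$ and $b=b_d$, there is $n\ge1$ such that*
$$1>\lambda_0>\dots>\lambda_{n+1}>0,\qquad \alpha_0<\dots<\alpha_n=1,\qquad d\lambda_{n+1}+3\le b .$$

The protocol takes $b=b_d$ and uses levels $0,\dots,I$. For $d\ge2$, put $I=n+2$ and reset $\alpha_{n+1}=\alpha_I=1$ and $\lambda_I=0$. For $d=1$, put $I=0$ and $(\lambda_0,\alpha_0)=(0,1)$. With $(\lambda_{I+1},\alpha_{I+1})=(0,1)$, every $i\le I$ satisfies
$$\lambda_{i+1}\le\alpha_i\le\alpha_{i+1},\qquad d\lambda_i+3\alpha_i-\lambda_{i+1}\le b,\qquad d\lambda_{i+1}+4\alpha_i-\alpha_{i+1}\le b. \tag{2}$$
Also $b\ge3$ and $d+2-\min\{\lambda_0,\alpha_0\}\le b$.

The protocol runs in epochs of increasing accuracy, each with three phases.

- **PHASE I: SHORTLISTING.** Public random scores make each host depend on only a few rounded rewards.
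- **PHASE II: RESOLVING ROUNDINGS.** From level $I$ down to level $0$, the players sample the rewards that are close to a rounding boundary.
- **PHASE III: EXPLORATION.** The level-0 hosts are used to refine the reward estimates.

## 5 SAFE EXECUTION

Fix a small $\delta>0$, and put $\Lambda=\lceil T^\delta\rceil$, $\beta=\log^2T$ and $H=Nd+4$. We write $u\lesssim v$ if $u\le C\Lambda^{C'}v$, where $C'$ depends only on $d$.

Let $Z$ be the grid of mesh $1/T$, and let $\mathcal G$ be the set of valid configurations on $Z$. For $\nu:Z\to[0,1]$, define
$$\mathrm{gap}_\nu(x)=\max_{\mathcal G}\nu-\nu(x),\qquad \mathrm{gap}_\nu(z)=\min\{\mathrm{gap}_\nu(x):x\in\mathcal G,\ x_1=z\}.$$

Players record only the samples that they request at grid points. They convert each to a bit with the same mean, using a private coin. We view player $j$'s $s$-th sample at $z$ as an entry $Y_{j,z,s}$ of a table.

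Fix the public randomness. A *world* is a pair $(\nu,Y)$, where $\nu:Z\to[0,1]$ is 1-Lipschitz and
$$\Big|\frac1s\sum_{s'\le s}Y_{j,z,s'}-\nu(z)\Big|\le\sqrt{\beta/s}\qquad\text{for all }j,\ z\text{ and }s\le T.$$
By Hoeffding's inequality, the true pair is a world with probability at least $1-1/T$.

At any time, two worlds are *adjacent* if some player has the same record in both. The protocol up to that time determines this graph, which only loses edges as time passes. A world is *near* if it is within distance $2H+2$ of the true one. A function is *plausible* if it belongs to a world within distance $2H+3$. In a near world, every function consistent with a player's record is therefore plausible.

An *instruction* consists of a public radius $\ell$ and a public rule that assigns to each $\nu$ a configuration $x(\nu)\in\mathcal G$ and a flag, *open* or *closed*.

**Lemma 5.1 (Safe Slots).** *Any instruction can be executed in a slot of $4N$ rounds with the following guarantees.*

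1. *No collision occurs in any world.*
2. *In a world whose function $\nu$ makes the instruction open, each player can take one sample anywhere in a region known to her. This region contains the sup-norm ball of radius $\ell$ around $x_1(\nu)$.*
3. *In the true world, the regret of the slot is at most*
$$C\big(\mathrm{gap}_\mu(x(\mu))+T^{-1}+\ell\,\mathbf 1\{\text{some plausible }\nu\text{ opens it}\}+\mathbf 1\{x(\nu)\ne x(\mu)\text{ for some plausible }\nu\}\big).$$

A *batch* is a public list of slots of radius $\ell$, run $\Lambda$ times. Before the batch, each player requests $K$ samples at each of some grid points, with $K\le T^C$. She serves an outstanding request whenever a slot allows it.

**Lemma 5.2 (Completing Requests).** *Partition $\mathcal X$ into cubes of side $\ell$, called blocks. Suppose that in every near world, each player requests no more samples in any block than the list has open slots with $x_1$ in that block. If $z$ is requested by all players in all near worlds, then after the batch $|\nu(z)-\mu(z)|\le C\sqrt{\beta/K}$ for every plausible $\nu$.*

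## 6 PHASE I: SHORTLISTING HOSTS

### 6.1 Phase I Protocol

Epochs have accuracies $\epsilon=1,\Lambda^{-1},\Lambda^{-2},\dots$. Each starts from the invariant
$$|\nu(z)-\mu(z)|\le\max\{\epsilon,\mathrm{gap}_\mu(z)\}/\Lambda\qquad\text{for all }z\in Z\text{ and plausible }\nu. \tag{3}$$

Put $\tau_i=\epsilon^{\alpha_i}$ and $\ell_i=1/\lceil\epsilon^{-\lambda_i}\rceil$. Let $\mathcal P_i$ partition $\mathcal X$ into blocks of side $\ell_i$. Draw fresh independent public variables $U_{i,z}\sim\mathrm{Unif}[0,1]$ and $\xi_{i,B,x}\sim\mathrm{Exp}(1)$. Put $\Gamma=(N+2)^{I+1}$ and $\theta_i=(i+1)(\Gamma+3)\beta$.

Starting from $a_{I+1}^\nu=0$, define for $i=I,\dots,0$, $B\in\mathcal P_i$ and $x\in\mathcal G$:
$$q_i^\nu(z)=\lfloor\nu(z)/\tau_i+U_{i,z}\rfloor,$$
$$S^\nu_{i,B}(x)=\sum_j\big(q_i^\nu(x_j)+a^\nu_{i+1}(x_j)\big)+\theta_i\mathbf 1\{x_1\in B\}+\xi_{i,B,x},$$
$$a_i^\nu(z)=\max_xS^\nu_{i,B}(x)\quad\text{for }z\in B .$$
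The *host* $X^\nu_{i,B}$ is the maximizer, with ties broken in a public order. The terms $a_{i+1}^\nu$ steer it toward points that level $i+1$ can serve.

### 6.2 Phase I Guarantees

For a constant $A$ given by the next lemma, let $\mathcal L^\nu_{i,B}(r)$ be the list of configurations whose score is within $rA$ of the maximum. Let $Z_i^\nu(r)$ be the set of all points occurring in these lists at level $i$.

A bar denotes the same object with $\mu(z)/\tau_i$ in place of $q_i^\nu(z)$ at every level. Barred objects do not depend on $U$. Call $B\in\mathcal P_i$ *hosted* if the first point of $X^\nu_{i,B}$ lies in $B$ for every plausible $\nu$.

**Lemma 6.1 (Shortlists).** *Assume (3) and that all $\xi\le\beta$. There is a constant $A$ such that, for each fixed $r\ge0$:*

1. *For every plausible $\nu$, $\mathcal L^\nu_{i,B}(r)\subseteq\bar{\mathcal L}_{i,B}(r+1)$ and $\bar{\mathcal L}_{i,B}(r)\subseteq\mathcal L^\nu_{i,B}(r+1)$.*
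2. *Every $x\in\bar{\mathcal L}_{i,B}(r)$ has $\mathrm{gap}_\mu(x)\le C\beta\tau_i$. If $i<I$, all its points lie in hosted blocks of $\mathcal P_{i+1}$.*
3. *Every $z$ with $\mathrm{gap}_\mu(z)\le3\epsilon$ lies in a hosted block of $\mathcal P_0$.*

## 7 PHASE II: RESOLVING BORDERLINE ROUNDINGS

### 7.1 Phase II Protocol

Let $u_i^\nu(z)$ be the distance from $\nu(z)/\tau_i+U_{i,z}$ to the nearest integer. Put
$$J=\lceil1/\delta\rceil,\qquad p_s=\max\{\Lambda^{-s},\tau_i\},\qquad r_s=4(J-s)+1 .$$
For $i=I,\dots,0$, run stages $s=0,\dots,J-1$.

In a stage, write $p=p_s$, $r=r_s$ and $K=\lceil\Lambda^3/(\tau_ip)^2\rceil$. A player requests $K$ samples at $z$ if some $\nu$ consistent with her record has $z\in Z^\nu_i(r-3)$ and $u_i^\nu(z)\le2p$. The stage is one batch of radius $\ell_{i+1}$, with two kinds of slots.

**(a)** For each $B\in\mathcal P_i$, $m\le\Lambda$ and $j\le N$, there are $\lceil\Lambda pK\rceil$ open slots. Their configuration is the $m$-th member of $\mathcal L^\nu_{i,B}(r-1)$ in public order, or the host if the list is shorter. It is relabelled so that its $j$-th point comes first.

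**(b)** For each $B'\in\mathcal P_{i+1}$, there are $\Lambda K$ slots with configuration $X^\nu_{i+1,B'}$. When $i=I$, the unique level-$I$ host is used instead. These slots are open exactly when $B'$ contains some $z\in Z_i^\nu(r-1)$ with $u_i^\nu(z)\le6p$.

Slots (a) meet a block's average demand, and slots (b) meet its occasional bursts.

### 7.2 Phase II Guarantees

Appendix E defines a clean event $\mathcal E$ of probability at least $1-2/T$. The *cost* of a set of rounds is the expectation of their regret multiplied by $\mathbf 1_{\mathcal E}$.

**Proposition 7.1 (Agreement on Hosts).** *If (3) holds on $\mathcal E$, Phase II costs $\lesssim\epsilon^{-b}$. Afterwards, for every $i$ and $B$,*
$$\Pr\big(\mathcal E,\ X^\nu_{i,B}\ne X^\mu_{i,B}\text{ for some plausible }\nu\big)\lesssim\tau_i .$$

## 8 PHASE III: EXPLORATION WITHIN BLOCKS

In each $B\in\mathcal P_0$, fix an $\epsilon\Lambda^{-3}$-net of $B\cap Z$ with $\lesssim(\ell_0/\epsilon)^d$ points. Put $K=\Lambda^5/\epsilon^2$.

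A player requests $K$ samples at every net point of $B$ if some $\nu$ consistent with her record has $\mathrm{gap}_\nu(z)\le2\epsilon$ for some $z\in B$. The batch has $K$ open slots of radius $\ell_0$ for each net point of $B$, all with configuration $X^\nu_{0,B}$.

**Proposition 8.1 (Refinement).** *Phase III costs $\lesssim\epsilon^{-b}$. On $\mathcal E$, it establishes (3) with $\epsilon/\Lambda$ in place of $\epsilon$.*

## 9 END-TO-END REGRET GUARANTEE

The last epoch is the first with $\epsilon\le T^{-1/(b+1)}$. After its Phase II, the team repeats closed slots at the level-$I$ host. Play stops whenever round $T$ is reached.

**Theorem 9.1 (Safe Regret).** *For every $d\ge1$ and $N\ge2$, we have $\mathcal R_T\le T^{\gamma_d+o(1)}$.*

## 10 A MINIMAX LOWER BOUND

**Theorem 10.1 (Minimax Lower Bound).** *The following hold for all sufficiently large $T$, on both the torus and the cube.*

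1. *For every $d\ge1$ and $N\ge2$, $\mathcal R_T\ge cT^{3/4}(\log T)^{-1/4}$.*
2. *For $d\ge2$ and $\gamma<\gamma_d$, there is $N_0(d,\gamma)$ such that $\mathcal R_T\ge T^\gamma$ whenever $N\ge N_0$.*

For the second part, the reward presses the players into $d$ zigzag arms attached to a hub player. The bends encode the digits of the hub's position. A small move of the hub then requires a large coordinated move of the team.

Together, the two theorems identify $\gamma_d$ as the large-team exponent. For $d=1$ they give $\mathcal R_T=T^{3/4+o(1)}$ for every $N\ge2$.

## 11 CONCLUSION

Under a distance threshold, avoiding collisions costs a power of $T$ for large teams in every dimension, even with unlimited public randomness. Recursion (1) determines that power. The exponent for a fixed team in dimension $d\ge2$ remains open. Our protocol is not computationally efficient, and it uses the periodic boundary and the bound on $\rho$ to make room for sampling.

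## Appendix A: Related Work

The collision model is from Chakraborty et al. (2026). The best previous guarantee for our benchmark is that of Rege et al. (2026), who work on the cube and communicate through collisions.

The safety requirement, and the use of random decision boundaries surrounded by buffer layers, come from Bubeck and Budzinski (2020) and Bubeck et al. (2021). Liu and Sellke (2022) use a topological obstruction to show that forbidding communication worsens gap-dependent regret. In these finite-armed models the minimax exponent is unchanged.

Randomized rounding, and lower bounds that differentiate a decision probability in the mean, are standard in replicable learning (Impagliazzo et al., 2022). Parada et al. (2026) use such rounding to make players agree on a Lipschitz constant. Exponential perturbations of a maximizer follow Kalai and Vempala (2005).

Our graph of worlds is the usual model of iterated knowledge (Halpern and Moses, 1990). Knowledge levels that differ by at most one appear in Varghese and Lynch (1996). Lemma F.1 adapts the Margulis–Russo argument, and Lemma F.3 adapts the usual hidden-peak argument.

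## Appendix B: Proof of Lemma 4.1

For $d=2,3,4$, iterate (1). The table gives the exact form of $\alpha_n$, which equals 1 at $b=b_d$, and the other values at $b_d$ to three decimals.

| $d$ | $n$ | $\alpha_n$ | $\lambda_0,\dots,\lambda_{n+1}$ | $\alpha_0,\dots,\alpha_{n-1}$ |
|---|---|---|---|---|
| 2 | 5 | $922112-284245b$ | .756, .536, .379, .269, .190, .127, .011 | .756, .851, .918, .965, .997 |
| 3 | 2 | $1700-405b$ | .805, .635, .494, .286 | .805, .928 |
| 4 | 2 | $3744-725b$ | .837, .698, .563, .088 | .837, .978 |

For $d\ge5$, put $\kappa=D/(D^2+1)$ and $n=1$. Then
$$\lambda_0=\alpha_0=1-\kappa,\qquad\lambda_1=2-(D+2)\kappa,\qquad\alpha_1=1,\qquad\lambda_2=4\kappa .$$
The $\lambda_i$ decrease because $(D+1)\kappa>1$ and $(D+6)\kappa<2$. The last condition reads $(4d-1)\kappa\le d-2$. Its left side is $2.66$ for $d=5$ and is always below 4. ∎

## Appendix C: Proofs for Safe Execution

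### C.1 Routes

A *state* assigns a set of allowed points to each player. Two states are *compatible* if every configuration in which each player follows one of the two is valid.

Define two parking configurations, $(2j\rho e_1)_j$ and $((\frac12+2j\rho)e_1)_j$. Every point is more than $\rho$ away from at least one of them.

Fix a parking configuration $P$, a leading player and a valid configuration $x$. Assign the points of $x$ cyclically so that the leader has $x_1$. We build states $\Sigma_0,\dots,\Sigma_H$ with consecutive states compatible.

- In $\Sigma_0$, the other players are parked, and the leader may go anywhere more than $\rho$ from them.
- $\Sigma_1$ is $P$, and $\Sigma_3$ is $x$.
- $\Sigma_2$ is a valid configuration more than $\rho$ from all points of $P$ and $x$. Since $6N\rho<1$, it can be chosen greedily on one axis.

Put $\eta=\sqrt d\,\ell/\rho$. If $\eta>1/(2N)$, continue back through $\Sigma_2,\Sigma_1,\Sigma_0$ and stay there.

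Otherwise, cut each coordinate circle at a largest gap of $x$. This lifts $x$ to $\mathbb R^d$ with span at most $1-1/N$ in each coordinate. Dilate by $1+\eta$ about $x_1$ in $Nd$ moves. Treat one coordinate at a time, and move the players one at a time, starting with those farthest from $x_1$ in that coordinate.

No coordinate difference shrinks, and each wrap-around gap stays at least $1/(2N)$. Thus every intermediate configuration is valid, and the final distances exceed $\rho+\sqrt d\,\ell$. In $\Sigma_H$, the leader may therefore go anywhere within sup-distance $\ell$ of $x_1$.

In both cases, configurations drawn from consecutive states of index at least 3 earn at least $\mu(x)-C\ell$. Dilating by $1+C/T$ and rounding also shows that $\max_{\mathcal G}\mu\ge\mathrm{OPT}-C/T$.

### C.2 Proof of Lemma 5.1

For a world $w$, let $h(w)$ be its distance to the worlds with a different value of $x$. Let $e(w)$ be its distance to the worlds where the instruction is open. Both may be infinite, and both change by at most one along an edge.

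Player $j$ computes their minima $h_j,e_j$ over the worlds consistent with her record. In world $w$, we have $h_j\in\{h(w)-1,h(w)\}$ and $e_j\in\{e(w)-1,e(w)\}$.

The slot has one round for each leader, each parking configuration and each $\sigma\in\{1,H+1\}$. Player $j$ follows the state with index
$$\min\big\{(h_j-\sigma)_+,\ \max\{3,H-e_j\}\big\}.$$
State 0 does not depend on $x$. A positive index implies $h_j\ge2$, so she knows $x$ and hence the route. The players' indices differ by at most one, which proves part 1.

If the instruction is open, then $e_j=0$. If $h_j\le H+1$, her index is 0 for $\sigma=H+1$, and the two parking configurations let her reach any point. Otherwise her index is $H$ for $\sigma=1$. This proves part 2.

If all plausible functions give the same $x$, then $h_j\ge2H+3$ and all indices are at least 3. If in addition none of them opens the instruction, all indices equal 3. This proves part 3. ∎

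### C.3 Proof of Lemma 5.2

Fix a near world, a player and one pass through the list. If a block still has an outstanding request after the pass, she served some request in every open slot belonging to that block. She therefore served at least as many requests as remain. The number outstanding at least halves in each pass, and $2^\Lambda>T^C$, so all requests are served.

Now join the true world to a world of $\nu$ by a path of length at most $2H+3$. Each edge has a near endpoint, so its two worlds share a record containing at least $K$ samples at $z$. Their functions differ at $z$ by at most $2\sqrt{\beta/K}$. Sum along the path. ∎

## Appendix D: Proof of Lemma 6.1

Set $W_{I+1}=0$ and $W_i=\max_{\mathcal G}\mu/\tau_i+NW_{i+1}+\theta_i+\beta$. Put $\pi_i=W_i-\bar a_i$. Then
$$W_i-\bar S_{i,B}(x)=\frac{\mathrm{gap}_\mu(x)}{\tau_i}+\sum_j\pi_{i+1}(x_j)+\theta_i\mathbf 1\{x_1\notin B\}+(\beta-\xi_{i,B,x}). \tag{4}$$
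On $B$, $\pi_i$ is the minimum of (4) over $x$. By downward induction, all terms in (4) are nonnegative.

If $\mathrm{gap}_\mu(z)\le\beta\epsilon$, then $z$ is the first point of a configuration with gap at most $\beta\epsilon$, and all its points have the same property. Since $\epsilon\le\tau_i$, downward induction gives
$$\pi_i(z)\le(N+2)^{I+1-i}\beta\le\Gamma\beta. \tag{5}$$
Using an optimal configuration in (4) likewise gives $\pi_i\le\theta_i+\Gamma\beta$ everywhere.

**Part 1.** Write $\Delta(x)=\max\bar S_{i,B}-\bar S_{i,B}(x)$. By (4), $\mathrm{gap}_\mu(x)/\tau_i\le\Delta(x)+C\beta$.

Put $A_{I+1}=0$ and $A_i=N(1+A_{i+1})+1$. Suppose that $|a^\nu_{i+1}-\bar a_{i+1}|\le A_{i+1}$. Then (3) gives, for large $T$,
$$|S^\nu_{i,B}(x)-\bar S_{i,B}(x)|\le N(1+A_{i+1})+\frac{N\max\{\epsilon,\mathrm{gap}_\mu(x)\}}{\Lambda\tau_i}\le A_i+\frac{N\Delta(x)}\Lambda .$$
Hence $|a_i^\nu-\bar a_i|\le A_i$, which continues the induction. The deficits of $x$ from the maximum under the two scores differ by at most $2A_i+N\Delta(x)/\Lambda$. If either deficit is at most $\beta$, this difference is at most $A:=2A_0+1$.

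**Parts 2 and 3.** A block on which $\pi_i\le\theta_i-2\beta$ is hosted. Indeed, by part 1 every plausible host has $\Delta\le A\le\beta$. Its value in (4) is then below $\theta_i$, which forces $x_1\in B$. With (5), this proves part 3.

For $x\in\bar{\mathcal L}_{i,B}(r)$, the value of (4) is at most $\theta_i+(\Gamma+1)\beta=\theta_{i+1}-2\beta$. This bounds both $\mathrm{gap}_\mu(x)/\tau_i$ and each $\pi_{i+1}(x_j)$, which proves part 2. ∎

## Appendix E: Phases II and III, and Global Regret

### E.1 The clean event

Let $\mathcal E$ be the event that the true pair is a world and that the following hold in every epoch.

- **(E1)** All $\xi\le\beta$, and every list $\bar{\mathcal L}_{i,B}(r_0)$ has at most $\Lambda$ members.
- **(E2)** If a block of $\mathcal P_{i+1}$ contains $L$ points of $\bar Z_i(r_s-2)$, where $s<J$, then at most $\Lambda(p_sL+1)$ of them have $u_i^\mu\le4p_s$.

To bound a list, condition on the higher-level $\xi$, on the set of the $\Lambda$ best configurations, and on all other scores. Let $v$ be the largest of those other scores. By memorylessness, the best scores are independent and each stochastically dominates $v+\mathrm{Exp}(1)$. The list is too long only if all of them are at most $v+r_0A$. This has probability at most $(1-e^{-r_0A})^\Lambda$.

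Given $\xi$, the count in (E2) is binomial with mean at most $8p_sL$. By Chernoff's bound, it is too large with probability at most $2^{-\Lambda}$. There are polynomially many conditions, so $\Pr(\mathcal E)\ge1-2/T$.

### E.2 Proof of Proposition 7.1

**Accuracy.** We show that on $\mathcal E$, after $s$ stages of level $i$,
$$|\nu(z)-\mu(z)|\le\tfrac12\tau_i\max\{p_s,u_i^\mu(z)\}\qquad\text{for }z\in\bar Z_i(r_s)\text{ and plausible }\nu. \tag{6}$$
For $s=0$, this follows from (3) and Lemma 6.1(2).

Assume (6), and consider a near world with function $\nu$. By (6) and Lemma 6.1(1), each player's set of requested points contains
$$\{z\in\bar Z_i(r-4):u_i^\mu(z)\le p\} \tag{7}$$
and is contained in $\{z\in\bar Z_i(r-2):u_i^\mu(z)\le4p\}$.

Suppose that $B'\in\mathcal P_{i+1}$ contains $L$ points of $\bar Z_i(r-2)$. By (E2), she requests at most $\Lambda(pL+1)K$ samples there. Each of the $L$ points occurs in a list $\mathcal L^\nu_{i,B}(r-1)$, and these lists have at most $\Lambda$ members. So slots (a) supply at least $\Lambda pLK$ open slots in $B'$.

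If she requests any $z\in B'$, then $z\in Z_i^\nu(r-1)$ and $u_i^\nu(z)\le6p$. Moreover, $B'$ is hosted or is the whole torus. Slots (b) therefore supply another $\Lambda K$ open slots in $B'$.

Lemma 5.2 now gives error at most $C\sqrt{\beta/K}\le\tau_ip/(2\Lambda)$ on the set (7). At the other points of $\bar Z_i(r-4)$, the old bound suffices. This proves (6) for $s+1$.

**Agreement.** The list $\mathcal L^\nu_{i,B}(r_s-1)$ and its host are determined by the scores on $\bar{\mathcal L}_{i,B}(r_s)$. These involve $q_i^\nu$ and $a_{i+1}^\nu$ at no more than $N\Lambda$ points. Each such value of $a^\nu_{i+1}$ is determined by the scores on one list $\bar{\mathcal L}_{i+1,B'}(1)$, and so on upward.

Thus only $\lesssim1$ roundings $q^\nu_{i'}(z)$, with $i'\ge i$, matter. Their indices depend only on $\mu$ and $\xi$. Higher levels have been completed, and $\tau_{i'}\le p_s$. By (6), each of these roundings equals $q^\mu_{i'}(z)$ unless $u^\mu_{i'}(z)\le p_s$, which has probability at most $2p_s$ given $\xi$.

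Hence the probability that $\mathcal E$ holds and the list or host varies over plausible functions is $\lesssim p_s$. Since $p_J=\tau_i$, the agreement claim follows.

**Cost.** We have $K\lesssim(\tau_ip)^{-2}$ and $p\ge\tau_i$. By Lemma 5.1(3), slots (a) of a stage cost
$$\lesssim\ell_i^{-d}pK(\tau_i+\ell_{i+1}+p)\lesssim\ell_i^{-d}\tau_i^{-3}(\tau_i+\ell_{i+1}).$$

If a plausible function opens a slot (b), its block contains some $z\in\bar Z_i(r)$ with $u^\mu_i(z)\le12p$. Given any $\xi$ satisfying (E1), the expected number of such points is $\lesssim\ell_i^{-d}p$. So for $i<I$, slots (b) cost
$$\lesssim K\big(\ell_{i+1}^{-d}\tau_{i+1}+\ell_i^{-d}p\,\ell_{i+1}\big)\lesssim\ell_{i+1}^{-d}\tau_i^{-4}\tau_{i+1}+\ell_i^{-d}\tau_i^{-3}\ell_{i+1}.$$
For $i=I$, they cost $\lesssim Kp\lesssim\epsilon^{-3}$. By (2), all these bounds are $\lesssim\epsilon^{-b}$. The number of stages is constant. ∎

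### E.3 Proof of Proposition 8.1

Invariant (3) gives
$$|\mathrm{gap}_\nu(x)-\mathrm{gap}_\mu(x)|\le2N\max\{\epsilon,\mathrm{gap}_\mu(x)\}/\Lambda .$$
In every near world, each player therefore requests every block containing a point of true gap at most $\epsilon$. Each requested block contains a point of true gap at most $3\epsilon$, and so is hosted.

Lemma 5.2 and the Lipschitz property give $|\nu-\mu|\le\epsilon/\Lambda^2$ wherever $\mathrm{gap}_\mu\le\epsilon$. Elsewhere the old invariant suffices. By Proposition 7.1 and Lemma 5.1(3), the cost is $\lesssim\epsilon^{-d-2}(\tau_0+\ell_0)\lesssim\epsilon^{-b}$. ∎

### E.4 Proof of Theorem 9.1

Safety follows from Lemma 5.1(1). An initial batch of $\lesssim1$ open slots of radius 1 samples each point of a $\Lambda^{-2}$-net $\Lambda^3$ times. This establishes (3) for $\epsilon=1$.

There are at most $J+1$ epochs. Each has $\epsilon\ge T^{-1/(b+1)}/\Lambda$, and so costs $\lesssim T^{b/(b+1)}$. The final closed slots cost $\lesssim T\epsilon\le T^{b/(b+1)}$. The complement of $\mathcal E$ contributes at most $2N$.

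Hence $\mathcal R_T\le CT^{\gamma_d+C'\delta}$, where $C'$ depends only on $d$. Since $\delta$ is arbitrary, the theorem follows. ∎

## Appendix F: Minimax Lower Bound

All instances below have Bernoulli rewards with means in $[\frac12,\frac34]$. They equal $\frac12$ outside a ball of radius $\frac14$, so they fit in either domain.

Run a safe policy with *uncensored feedback*: a colliding player earns zero but sees an ordinary sample. This run agrees with the real one until the first collision, so the regrets differ by at most $N$. We work with uncensored feedback, and let $R\ge1$ bound the regret on all instances.

### F.1 Resampling one player

Given the random seeds, the players' trajectories are independent. For a function $F$ of the run, let $F^j$ be its value after player $j$ is rerun with fresh rewards. The original and resampled runs have the same law.

**Lemma F.1.** *Let $\mu_g$ be affine in a real parameter $g$, with $|\partial_g\mu_g|\le\mathbf 1_U$ for a set $U$, and let $0\le F\le T$. Let $n_j$ count player $j$'s visits to $U$ in the original run, up to a stopping time of the pair of runs by which $F$ and $F^j$ are determined. Then*
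$$|\partial_g\mathbb E_gF|\le C\sqrt{\log T}\sum_j\mathbb E_g\big[|F-F^j|\sqrt{n_j}\big]+1/T .$$

*Proof.* Condition on the seeds. Let $\mathcal M_j$ be the derivative of player $j$'s log-likelihood. It is a martingale that moves only at visits to $U$, by at most 4. Since $F^j$ is independent of it,
$$\partial_g\mathbb E_gF=\sum_j\mathbb E_g[F\mathcal M_j(T)]=\sum_j\mathbb E_g[(F-F^j)\mathcal M_j(T)].$$
Optional stopping replaces $T$ by the stopping time. Apply Azuma's inequality along the visits to $U$, with a union bound over their number. The stopped martingale is at most $C\sqrt{n_j\log T}$ in absolute value, except with probability $T^{-4}$. The exceptional events contribute at most $4N/T^2$. ∎

### F.2 Proof of Theorem 10.1(1)

Add cones of radius $\rho/20$, centred on one axis, to the constant $\frac12$. Four are at $0,\ 0.6\rho,\ 1.2\rho,\ 1.8\rho$, with heights $c(1+g),\,2c,\,2c,\,c$. Another $N-2$ are at $4\rho,6\rho,\dots$, with height $3c$. Here $c$ is small and $|g|\le\tau:=(T\log T)^{-1/4}$.

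Among the first four cones, players in adjacent cones collide. A round of regret below $c/2$ must therefore occupy all the other cones, together with either cones 1 and 3 (type A) or cones 2 and 4 (type B). Changing one player cannot turn type A into type B.

Let $F$ count the rounds of type A. A round that contributes to $F-F^j$ has regret at least $c/2$ in one of the two runs, so $\mathbb E_g|F-F^j|\le CR$. Also $\mathbb E_\tau F\ge T-CR/\tau$ and $\mathbb E_{-\tau}F\le CR/\tau$. Integrating Lemma F.1 gives
$$T-CR/\tau\le C\tau R\sqrt{T\log T},$$
which is the claim. ∎

### F.3 The zigzag instances

Let $d\ge2$, fix $k$, and assume $N\ge1+d(2k+1)$. Let $q$ be a large multiple of 4, and put $\tau=q^{-k}$. The *sites* are the points
$$m=\sum_{l=1}^kn_lq^{-l},\qquad n_l\in\{0,\dots,q/2-1\}^d .$$
Each site has a parameter $g_m\in[0,\tau]$. Set $g_{m_*}=0$ at $m_*=(\frac34,\dots,\frac34)$, and $g_m=\tau$ at all remaining points of $\tau\mathbb Z^d$.

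**Lemma F.2.** *There are $\frac12$-Lipschitz means $\mu_g$, affine in $g$, and disjoint sets $U_m$ with $|\partial_{g_m}\mu_g|\le\mathbf 1_{U_m}$. Some configurations carry a label in $\tau\mathbb Z^d$, which does not depend on $g$. With $c>0$ independent of $q$ and $g$:*

1. *An unlabelled configuration has regret at least $c/q$.*
2. *Two labelled configurations that differ in one player have the same label.*
3. *A configuration with label $m$ has regret at least $cg_m$. It has at most one player in $\bigcup_{m'}U_{m'}$. If she is in $U_{m'}$, the regret is at least $c\|m-m'\|_\infty$.*
4. *If a site has $g_m=0$, then $U_m$ contains a ball of radius $c\tau$, each point of which occurs in a limit of valid configurations whose rewards tend to $\mathrm{OPT}$.*

*Proof.* **Geometry.** Measure lengths in units of $\rho$, and put $e_{d+1}=e_1$. Choose $N$ reference points $z_j$ as follows.

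- The *hub* is at $0$.
- Arm $a\le d$ has *joints* at $(1+\sqrt3\,l)e_a$ for $0\le l\le k$.
- Arm $a$ has *elbows* at $(1+\sqrt3(l-\frac12))e_a+\frac12e_{a+1}$ for $1\le l\le k$.
- Any remaining points are at $-2e_1,-4e_1,\dots$.

Consecutive points along an arm, starting at the hub, are at distance 1. All other distances are at least $\sqrt2$. Zone $j$ is the ball of radius $\frac1{10}$ around $z_j$. Call a configuration *regular* if it is valid and has one player in each zone.

In a regular configuration, let $y$ be the hub's position. Let $v_{a,l}$ be joint $l$'s displacement along $e_a$, and let $h_{a,l}$ be elbow $l$'s coordinate along $e_{a+1}$. Let $E_a$ be the sum of the distances from the arm's joints to its axis and from its elbows to the plane spanned by $e_a,e_{a+1}$. Define
$$\chi_a(y)=y_a-1+\Big(1-\sum_{a'\ne a}y_{a'}^2\Big)^{1/2},\qquad\psi(h)=\sqrt3-2\sqrt{1-h^2}.$$
The maps $\chi=(\chi_a)_a$ and $\psi$ are local diffeomorphisms at $0$ and $\frac12$ respectively, where they vanish.

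Consecutive players have transverse offset $t\le0.7$, and hence axial offset greater than $\sqrt{1-t^2}$. This gives
$$v_{a,0}\ge\chi_a(y)-CE_a,\qquad v_{a,l}\ge v_{a,l-1}-\psi(h_{a,l})-CE_a .$$
Summing, for some constant $C_0$,
$$\sigma_a:=v_{a,k}-\chi_a(y)+\sum_l\psi(h_{a,l})\ge-C_0E_a .$$
In particular, $\sigma_a+2C_0E_a\ge|\sigma_a|$.

**Rewards.** Put $w_1=1/q$, and $w_l=1/q+q^{-l}$ for $l\ge2$. Let $\varphi(u)=\min\{1,(4-12\|u\|_\infty)_+\}$. For a small constant $\kappa$, define a penalty and a bonus:
$$\Pi=\sum_a\Big[\sigma_a+2C_0E_a+(|v_{a,k}|-\kappa\tau/4)_++\sum_l\mathrm{dist}\big(\psi(h_{a,l}),\kappa w_l\mathbb Z\big)\Big],$$
$$G=\kappa\sum_m(\tau-g_m)\,\varphi\Big(\frac{\chi(y)/\kappa-m}{\tau}\Big).$$
Let $U_m$ be the part of the hub zone where $\|\chi(y)/\kappa-m\|_\infty<\tau/3$.

The difference $G-\Pi$ is a sum $\sum_jF_j(x_j)$ of single-player functions. They are $C_1$-Lipschitz, uniformly in $q,\kappa,g$, and $|F_j(z_j)|\le\kappa$. Choose $r_*\le\frac1{40}$ and $\kappa$ with $N(\kappa+C_1r_*)\le\frac1{100}$. On zone $j$, put
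$$f_j(x)=\tfrac1{40}+F_j(x)-(C_1+1)(\|x-z_j\|-r_*)_+ .$$
Then $f_j\le\frac1{40}+\frac1{100N}$, and $f_j<0$ on the boundary of the zone.

Set $\mu_g=\frac12+c_0(f_j)_+$ on zone $j$, and $\mu_g=\frac12$ elsewhere. For small $c_0$, it is $\frac12$-Lipschitz in the original units and at most $\frac12+\frac1{8N}$.

**Optimal configurations.** Let $m$ be a site or $m_*$, and suppose that $y$ is near 0 with $\|\chi(y)/\kappa-m\|_\infty\le\tau/4$. In terms of its base-$q$ digits,
$$m_a=\Big(n_1-\sum_{l\ge2}n_l\Big)w_1+\sum_{l\ge2}n_lw_l .$$
Set $\psi(h_{a,l})/\kappa$ equal to the $l$-th term, take $E_a=0$, and place consecutive players at distance exactly 1. Then $\Pi=0$ and $G=\kappa(\tau-g_m)$. All displacements are $O(\kappa)$, and hence below $r_*$ if $\kappa$ is small. An arbitrarily small dilation makes this configuration valid.

Using $m_*$, we get $\mathrm{OPT}\ge N/2+c_0(N/40+\kappa\tau)$. A configuration that is not regular, or has some $f_j\le0$, falls short of this value by a constant. Any other configuration falls short by at least $c_0(\Pi+\kappa\tau-G)\ge0$. So this value is $\mathrm{OPT}$, and part 4 follows. Since $\Pi$ is bounded, every regular configuration has regret at least
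$$c(\Pi+\kappa\tau-G). \tag{8}$$

**Labels.** Label a configuration if it is regular and $\Pi\le\kappa/(5q)$. To obtain coordinate $m_a$ of its label, round each $\psi(h_{a,l})/\kappa$ to the nearest multiple of $w_l$ and sum over $l$. Part 1 follows from (8).

For part 2, the moving player stays in her zone, and only an elbow can affect the label. Since $|\sigma_a|\le\kappa/(5q)$ before and after the move, its value of $\psi/\kappa$ changes by at most $2/(5q)$. The rounded value changes by at most $4/(5q)<w_l$, so it does not change.

For part 3, label $m$ implies $\|\chi(y)/\kappa-m\|_\infty\le\tau/4+\Pi/\kappa$. If $y\in U_{m'}$ with $m'\ne m$, this gives $\Pi\ge\frac5{12}\kappa\|m-m'\|_\infty\ge cg_m$. Otherwise $\kappa\tau-G\ge\kappa g_m$. Apply (8). ∎

### F.4 Busy blocks

Draw the site parameters independently. With probability $\frac12$, set $g_m=0$. Otherwise draw $g_m$ uniformly from $[0,2^{-u}\tau]$, where $u$ is uniform on $\{0,\dots,\lceil\log_2T\rceil\}$. For every $\sigma\in[1/T,\tau]$, this prior has density at least $c/(\sigma\log T)$ on $[0,\sigma]$. Expectations without a subscript include the prior. We assume that $\tau^{-d}\le T$.

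For $0\le l\le k$, group the sites by their first $l$ digits. A *depth-$l$ block* consists of the points of $\tau\mathbb Z^d$ within sup-distance $q^{-l}/5$ of one group. The $M_l=(q/2)^{ld}$ blocks of depth $l$ are disjoint and avoid $m_*$. Blocks of different depths form a regular tree whose leaves are the sites.

Let $V_B$ count the rounds whose label lies in $B$. Call $(l,K)$ *$p$-busy* if the average of $\Pr(V_B\ge K)$ over the depth-$l$ blocks is at least $p$. This implies
$$pM_lK\le T. \tag{9}$$

**Lemma F.3 (Exploration Is Necessary).** *Suppose that $\epsilon=o(\tau)$, $\epsilon^{-d-2}=o(T)$, $R=o(\epsilon T)$ and $R/\tau=o(\epsilon^{-d-2})$. Then $(k,K_0)$ is $\frac18$-busy for some $K_0\asymp(\tau/\epsilon)^d\epsilon^{-2}$.*

*Proof.* Fix $g$ with $g_m=0$. By Lemma F.2(4), there are $S\asymp(\tau/\epsilon)^d$ disjoint balls of radius $\epsilon$ in $U_m$ such that adding a cone of height $\epsilon/2$ on any one raises $\mathrm{OPT}$ by $\epsilon/2$. Put $K_0=\lfloor c'S/\epsilon^2\rfloor$ for a small constant $c'$.

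Let $\mathcal A$ be the event that the team makes fewer than $2K_0$ visits to $U_m$. With a cone added, $\mathcal A$ forces regret at least $\epsilon T/4$, so its probability is at most $\frac14$.

Stop the run when the number of visits reaches $2K_0$. Averaged over the $S$ cones, the Kullback–Leibler divergence of the stopped law under $g$ from the stopped law with a cone is at most $C\epsilon^2(2K_0+N)/S\le\frac18$. Pinsker's inequality gives $\Pr_g(\mathcal A)\le\frac12$.

Under the prior, $U_m$ thus receives at least $2K_0$ visits with probability at least $\frac14$. By Lemma F.2, a round that visits $U_m$ without having label $m$ costs at least $c\tau$. The expected number of such visits, summed over $m$, is therefore at most $CR/\tau=o(M_kK_0)$. Markov's inequality completes the proof. ∎

**Lemma F.4 (Hosts Are Necessary).** *Suppose that $(l,K)$ is $p$-busy, $0\le l'\le l$, and $(l',K')$ is not $p/2$-busy. Then for every $\sigma\in[1/T,\tau]$,*
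$$pM_lK\le C\log^2T\,\Big[\frac R\sigma+q\sigma R\Big(\sqrt{K'}+\sqrt{Kq^{l'}}\Big)\Big].$$

*Proof.* Consider a round whose label lies in a depth-$l$ block $B$, contained in the depth-$l'$ block $B'$. Call it *counted* if it is among the first $K$ rounds with label in $B$ and among the first $K'$ rounds with label in $B'$.

If $V_B\ge K$ and $V_{B'}<K'$, then $B$ has $K$ counted rounds. Let $F_m$ be the number of counted rounds whose label is the site $m$. Counted rounds with other labels cost at least $c\tau$ each. Hence
$$\sum_m\mathbb EF_m\ge\tfrac p2M_lK-CR/\tau. \tag{10}$$

**Sensitivity.** Resample player $j$. Call a round *spoiled* if either run is unlabelled in it, and let $Y$ be the number of spoiled rounds. Then $\mathbb EY\le CqR$.

By Lemma F.2(2), the two label sequences differ by at most $Y$ insertions and deletions. Deleting one label changes the status of at most three rounds: itself, and one for each of the two cutoffs. Thus $\Delta_m=|F_m-F_m^j|$ satisfies
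$$\sum_m\Delta_m\le3Y,\qquad\Delta_m\le K .$$

**Information.** For a site $m\in B'$, stop when both runs have had $K'$ rounds with label in $B'$, or at time $T$. Both $F_m$ and $F_m^j$ are then determined.

Let $W_m$ count the rounds of the original run in which player $j$ is in $U_m$ and the round is either spoiled or labelled outside $B'$. Up to the stopping time, she visits $U_m$ at most $K'+W_m$ times. A visit to $U_m$ with label outside $B'$ costs at least $cq^{-l'}$. Since the sets $U_m$ are disjoint, $\mathbb E\sum_mW_m\le Cq^{l'+1}R$.

By Cauchy–Schwarz,
$$\sum_m\Delta_m\sqrt{K'+W_m}\le3Y\sqrt{K'}+\Big(3KY\sum_mW_m\Big)^{1/2}.$$
Put $f_m(u)=\mathbb E[F_m\mid g_m=u]$. Lemma F.1 and a second use of Cauchy–Schwarz give
$$\sum_m\mathbb E|f_m'(g_m)|\le C\sqrt{\log T}\;qR\Big(\sqrt{K'}+\sqrt{Kq^{l'}}\Big). \tag{11}$$

**Integration.** Split according to whether $g_m>\sigma$, and bound $f_m$ on $[0,\sigma]$ by an average plus its total variation:
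$$\mathbb EF_m\le\frac{\mathbb E[g_mF_m]}\sigma+\frac2\sigma\int_{\sigma/2}^\sigma f_m+\int_0^\sigma|f_m'|\le C\log T\Big(\frac{\mathbb E[g_mF_m]}\sigma+\sigma\,\mathbb E|f'_m(g_m)|\Big).$$
The second inequality uses the lower bound on the prior's density. By Lemma F.2(3), $\sum_m\mathbb E[g_mF_m]\le CR$. Sum over $m$ and apply (10) and (11). ∎

### F.5 Proof of Theorem 10.1(2)

Choose $b<b_d$ close to $b_d$, with $b/(b+1)>\gamma$, and use recursion (1). Each $\alpha_i$ is continuous and strictly decreasing in $b$. By Lemma 4.1, we may assume that
$$\lambda_0>\dots>\lambda_n>0,\qquad 0<\alpha_0<\dots<\alpha_{n-1}<1<\alpha_n .$$

Put $x=T^{1/(b+1)}$, and suppose that $R=x^b$ bounds the regret. Take $k$ large in terms of $d$ and $b$, and put $N_0=1+d(2k+1)$. Choose $q\asymp x^{\alpha_0/(k+1)}$, so that $\tau\asymp qx^{-\alpha_0}$.

Write $u\approx v$ if $q^{-C'}\le u/v\le q^{C'}$ for large $T$, where $C'$ depends only on $d$. Since $q\le x^{1/k}$, such factors cannot reverse a fixed strict inequality between powers of $x$ once $k$ is large.

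We construct $2^{-i-3}$-busy pairs $(l_i,K_i)$, for $i\le n$, with
$$q^{l_i}\approx x^{\lambda_i},\qquad Q_i:=M_{l_i}K_i\approx x^{b+\alpha_i}.$$

For $i=0$, apply Lemma F.3 with $\epsilon=(\log T)/x$. It gives $l_0=k$ and $Q_0\asymp Rx^{\alpha_0}/\log^{d+2}T$. In particular, $Q_0\ge\sqrt q\,R/\tau$.

Given the pair for some $i<n$, set
$$\sigma=\sqrt q\,R/Q_i\approx x^{-\alpha_i},\qquad K_{i+1}=\lfloor(q\sigma)^{-4}\rfloor\approx x^{4\alpha_i}.$$
Then $\sigma\ge1/T$. Also $\sigma\le\tau$: for $i=0$ by the bound on $Q_0$, and for $i\ge1$ because $\alpha_i>\alpha_0$.

Let $l_{i+1}$ be the largest integer with $K_iq^{l_{i+1}}\le K_{i+1}$. Since $K_i\approx x^{b+\alpha_i-d\lambda_i}$, recursion (1) gives $q^{l_{i+1}}\approx x^{\lambda_{i+1}}$. In particular, $0\le l_{i+1}\le l_i$.

If the new pair were not $2^{-i-4}$-busy, Lemma F.4 would give
$$2^{-i-3}Q_i\le C(\log^2T)\,R/\sigma=C(\log^2T)\,Q_i/\sqrt q ,$$
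which fails for large $T$. So the new pair is busy, and
$$Q_{i+1}\approx x^{d\lambda_{i+1}+4\alpha_i}=x^{b+\alpha_{i+1}} .$$

Finally, (9) gives $x^{b+1}=T\ge2^{-n-3}Q_n\approx x^{b+\alpha_n}$. This contradicts $\alpha_n>1$. Hence $\mathcal R_T\ge T^{b/(b+1)}-N\ge T^\gamma$ for all large $T$. ∎
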